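# Counting the extreme Pareto optima of minimum risk path problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** A shipment of hazardous materials ends at its first accident, so an arc contributes to the expected cost or length of a path only with the probability of being reached. This paper determines, up to a constant factor in the exponent, the largest number of extreme Pareto optima for such criteria in a network with $m$ arcs. For expected cost and expected length it is $2^{\Theta(\log^2 m)}$, as for ordinary shortest paths, even if the probability of arrival is added as a third criterion. For $k$ arbitrary expected criteria, $3\le k\le\sqrt m$, it is $2^{\Theta(k\log^3 m)}$, whereas additive criteria never give more than $2^{O(k\log^2 m)}$. The gap persists with arbitrarily small accident probabilities. As a consequence, a deterministic algorithm performing polynomially many linear tests per round needs $\Omega(\log^2 m)$ rounds in the worst case to find a minimum risk path.

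**Keywords:** hazardous materials, multiple objective programming, parametric shortest paths, mixed strategies, dynamic programming.

## 1. INTRODUCTION

Consider a directed graph with $n$ nodes, $m\ge2$ arcs, an origin $s$ and a destination $t$. Parallel arcs are allowed and paths may repeat nodes. Every node is assumed to lie on a path from $s$ to $t$, so $n\le m+1$. On arc $e$ an accident happens with probability $p_e<1$, and we put $q_e:=1-p_e$. Given numbers $a_e\ge 0$, the *expected criterion* $a$ assigns to the path $P=(e_1,e_2,\ldots)$ the value

$$a(P):=a_{e_1}+q_{e_1}a_{e_2}+q_{e_1}q_{e_2}a_{e_3}+\ldots\qquad(1)$$

If $c_e$ is the cost of an accident, $a_e=p_ec_e$ gives the risk $c(P)$. If $d_e$ is the arc length, $a_e=d_e$ gives the expected length $d(P)$. The choice $a_e=p_e$ gives $1-y(P)$, where $y(P):=\prod_{e\in P}q_e$ is the probability of arrival. Replacing all $q_e$ by 1 gives the *additive* criteria used by Erkut and Verter (1998).

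Serafini (2006) showed that (1) can be minimized exactly by dynamic programming. He then studied the trade-off between $c$, $d$ and $y$ when the path may be drawn at random. In an acyclic network this trade-off is described by the polyhedron $K$, the convex hull of the value vectors of the paths plus the nonnegative orthant. The value of every nondominated mixed strategy is a convex combination of vertices of $K$. We ask how many vertices there can be, and whether the factors $q_e$ make any difference. We allow $k$ criteria, since an accident causes damages of several kinds.

For additive criteria the question is classical. With two criteria the answer is $n^{\Theta(\log n)}$. The upper bound is due to Gusfield (1980) and the lower bound to Carstensen (1983); see also Mulmuley and Shah (2001). Gajjar and Radhakrishnan (2019) proved the upper bound $n^{O(\log^2n)}$ for three criteria, and Barth et al. (2022) proved $n^{O(\log^{k-1}n)}$ for fixed $k$. Chillara et al. (2026) reduced this to $n^{O(k\log n)}$. For affine arc functions, Foschini et al. (2014) and Gajjar et al. (2021) obtained $n^{\Theta(\log n)}$ when the only parameter is the initial value. In our terms this is the pair $(c,y)$. We know of no earlier upper bound of this kind for two arbitrary expected criteria, nor of a lower bound exceeding the additive one.

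The following table gives the logarithm (always to base 2) of the largest number of vertices. A *chain* is a series of bundles of parallel arcs. The last row is known and is included for comparison.

| criteria | all networks | chains |
|---|---|---|
| $(c,d)$ or $(c,d,1-y)$ | $\Theta(\log^2m)$ | $\Theta(\log m)$ |
| $k$ expected criteria, $3\le k\le\sqrt m$ | $\Theta(k\log^3m)$ | $\Theta(k\log^2m)$ |
| $k$ additive criteria | $O(k\log^2m)$ | $O(k\log m)$ |

Thus the three criteria considered by Serafini behave like additive ones, but a second kind of damage in place of the probability of arrival multiplies the exponent by $\log m$. On a chain it turns a quadratic number of vertices into a superpolynomial one.

In Section 2 we prove the upper bound for $k$ criteria. In Section 3 we obtain the smaller bound for $(c,d,1-y)$ by a planar argument. Section 4 contains the main construction, which shows that these bounds are attained, and its consequence for parallel computation.

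## 2. AN UPPER BOUND FOR ANY NUMBER OF CRITERIA

From now on $a_e$ and $a(P)$ are vectors in $\mathbb R^k$.

**Definition 1:** *The vector $a(P)$ of a path $P:s\to t$ is extreme if there is a strictly positive $\lambda\in\mathbb R^k$ such that $\lambda\cdot a(P)<\lambda\cdot a(P')$ for all paths $P':s\to t$ with $a(P')\ne a(P)$.* ∎

In an acyclic network the extreme vectors are the vertices of $K$. In that case, for every positive $\lambda$ some minimizer of $\lambda\cdot a(P)$ is extreme, as a small generic perturbation of $\lambda$ shows. Our upper bounds also hold in the presence of cycles, because of the following fact.

**Lemma 2:** *Every extreme vector is the vector of a simple path.*

**Proof:** Take $P$ and $\lambda$ as in Definition 1. Since all $q_e$ are positive, every final portion of $P$ is optimal for $\lambda$ among the paths from its first node to $t$. If a node is repeated, the two final portions starting there have equal weighted value, so the cycle can be deleted. We end with a simple optimal path, whose vector must be $a(P)$. ∎

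It is essential that all criteria are discounted by the same factors.

**Example 1.** Take a chain of $r$ bundles, where bundle $i$ has two arcs of lengths $1$ and $1+2^{i-1}$, with $c_e=0$ and $q_e=2^{-d_e}$. Append one arc with $p_ec_e>0$. The $2^r$ paths have distinct actual lengths $\ell=\sum_{e\in P}d_e$, and their risk is proportional to $2^{-\ell}$. This function is decreasing and strictly convex. So for risk and *actual* length all $2^r$ paths are extreme. ∎

To a path $P$ between any two nodes we associate the function

$$g_P(\lambda,z):=\lambda\cdot a(P)+y(P)\,z .$$

Concatenating paths corresponds to composing these functions in the variable $z$. Let $F^\ell_{ij}$ be the minimum of $g_P$ over the paths $i\to j$ with at most $\ell$ arcs. The empty path is included if $i=j$, and pairs with no such path are omitted. By monotonicity in $z$,

$$F^{2\ell}_{ij}(\lambda,z)=\min_h F^\ell_{ih}\bigl(\lambda,F^\ell_{hj}(\lambda,z)\bigr).\qquad(2)$$

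We use $\ell=1,2,4,\ldots,2^L$, with $L:=\lceil\log n\rceil$. For fixed $\lambda$ these functions of $z$ are concave, increasing and piecewise linear. The next proof combines the doubling of such functions, used by Lueker et al. (1990), with the counting of sign patterns round by round, as in Mulmuley (1999).

**Theorem 3:** *If, for every $\lambda$, each function $F^\ell_{ij}(\lambda,\cdot)$ has at most $M$ pieces, then there are at most $(mM)^{O(k\log m)}$ extreme vectors.*

**Proof:** We may assume $M\ge m+1$. Given $\lambda$, we compute for each $\ell,i,j$ a list of at most $M$ paths whose lines $z\mapsto g_P(\lambda,z)$ have lower envelope $F^\ell_{ij}(\lambda,\cdot)$. For $\ell=1$ we list all paths with at most one arc.

In each round we use (2) to form at most $nM^2$ concatenations for each pair $i,j$. We keep one path for each piece of the envelope, namely the first in a fixed order. The pieces correspond to the vertices of the lower convex hull of the points $(y(P),b(P))$, where $b(P):=\lambda\cdot a(P)$. Hence the paths kept are determined by the signs of

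$$b_1-b_2\quad(y_1=y_2),\qquad (y_3-y_2)\,b_1-(y_3-y_1)\,b_2+(y_2-y_1)\,b_3\quad(y_1<y_2<y_3)$$

over all pairs and triples of candidates. The numbers $y(P)$ do not depend on $\lambda$. So, given the lists of the previous round, these are at most $T:=2n^2(nM^2)^3$ linear forms in $\lambda$.

Now $T$ linear forms on $\mathbb R^k$ have at most $(2T+1)^k$ sign patterns. This follows by induction from the usual recurrence $f(T,k)\le f(T-1,k)+2f(T-1,k-1)$. Therefore, as $\lambda$ varies, at most $(2T+1)^{kL}$ final lists occur for the pair $s,t$. By Lemma 2 each extreme vector belongs to a path in one of them. This gives the bound $M(2T+1)^{kL}$. ∎

**Theorem 4:** *With $k$ expected criteria the number of extreme vectors is at most $2^{O(k\log^3m)}$. It is at most $2^{O(k\log^2m)}$ on a chain, and at most $2^{O(kr\log^2m)}$ if the $p_e$ take only $r$ distinct values.*

**Proof:** The composition of two increasing piecewise linear functions has no more pieces than the two functions together. The same holds for a minimum of concave piecewise linear functions. By (2) we can take $M=(m+1)(2n)^L$. On a chain we can take $M=m$. With $r$ distinct probabilities, the paths with fewer than $2n$ arcs have at most $(2n)^r$ slopes $y(P)$, so we can take $M=(2n)^r$. ∎

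The last statement, with all $p_e=0$, recovers the known additive bound.

## 3. COST, LENGTH AND PROBABILITY OF ARRIVAL

In this section $k=2$ and the weight vector is written $(1,\lambda)$, with $\lambda$ a scalar. Then

$$g_P(\lambda,z)=c(P)+\lambda\,d(P)+z\,y(P),$$

so $-z$ acts as a weight for the third criterion $1-y$.

We call *profile* a minimum $F(\lambda,z)$ of finitely many affine functions with positive coefficient of $z$. Profiles are concave. Compositions in $z$ and translates $F(\lambda+\lambda_0,z+z_0)$ of profiles are profiles. The map $\hat F(\lambda,z):=(\lambda,F(\lambda,z))$ is a piecewise linear homeomorphism of the plane which preserves each vertical line.

A *cell* of $F$ is the interior, if nonempty, of the set where $F$ equals one of its affine functions. Cells are convex. An *edge* is a one-dimensional common boundary of two cells.

Let $F_1,\ldots,F_r$ be profiles, and let $G_1,\ldots,G_{r-1}$ be further profiles, called *connections*. A point $\xi_1$ generates the points $\xi_{i+1}:=\hat G_i(\hat F_i(\xi_i))$. A tuple $(C_1,\ldots,C_r)$, with $C_i$ a cell of $F_i$, is *realized* if some $\xi_1$ gives $\xi_i\in C_i$ for all $i$.

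Let $\nu(F,F')$ be the largest number of realized pairs, over all translates of $F$ and $F'$ and all connections. It is at most the product of the two numbers of cells. It is at least each of these numbers, because the union of the cells of a profile is dense.

**Lemma 5:** *For $r\ge2$ and any connections, at most $61\sum_{i<j}\nu(F_i,F_j)$ tuples are realized.*

**Proof:** We first put the edges in general position. For $i=2,\ldots,r$ in turn, carry the edges of $F_1,\ldots,F_{i-1}$ to the plane of $\xi_i$, where they consist of finitely many straight pieces. Translate $F_i$ by a small generic vector. Its edges then meet these pieces only in transversal crossings interior to both. Each realized tuple has a witness satisfying open conditions, so small translations destroy none of them.

The adjacency graph of the cells of a profile is simple and planar. By repeatedly deleting a vertex of degree at most 5, we assign each edge to one of its two cells so that no cell receives more than 5 edges.

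Fix $i<j$, an edge $e$ of $F_i$ and an edge $e'$ of $F_j$. We claim that they cross at most twice. Let $G$ be the composition of all profiles and connections between $F_i$ and $F_j$. The set $\hat F_i(e)$ is straight, since $F_i$ is affine on $e$. If $e$ or $e'$ is vertical, there is at most one crossing. Otherwise $\hat F_i(e)$ and $e'$ lie on lines $z=l(\lambda)$ and $z=l'(\lambda)$. The crossings are then the zeros, in an interval, of the concave function

$$\lambda\mapsto G(\lambda,l(\lambda))-l'(\lambda).$$

There are finitely many zeros, hence at most two.

Near a crossing, each of the two cells adjacent to $e$ meets each of the two cells adjacent to $e'$. In particular the cells to which $e$ and $e'$ are assigned form a realized pair for the connection $G$. So the edges of $F_i$ and $F_j$ have at most $2\cdot5^2\,\nu(F_i,F_j)$ crossings.

Finally draw all edges, one at a time, in the plane of $\xi_1$. Edges of the same profile meet only at endpoints. An edge crossing the earlier ones in $u$ points adds at most $u+1$ regions. With $\Sigma:=\sum_{i<j}\nu(F_i,F_j)$, there are at most $2\Sigma$ cells, hence at most $10\Sigma$ edges, and at most $50\Sigma$ crossings. So there are at most $1+60\Sigma$ regions, and the tuple is constant on each of them. ∎

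**Theorem 6:** *For the criteria $(c,d)$, and for the criteria $(c,d,1-y)$, the number of extreme vectors is at most*

$$(m+1)^2\,(366\,n^2)^{\lceil\log n\rceil}=2^{O(\log^2m)} .$$

*On a chain it is at most $31m^2$.*

**Proof:** Let an extreme vector have weights $(1,\lambda,\mu)$, with $\mu=0$ in the case of two criteria. Take a cell of $F^{2^L}_{st}$ whose closure contains $(\lambda,-\mu)$. By Lemma 2 its affine function comes from a path which is optimal for these weights, so it determines the extreme vector. It is therefore enough to count cells.

Let $U_\ell$ be the maximum of $\nu(F,F')$ with $F$ and $F'$ among the profiles $F^\ell_{ij}$. We have $U_1\le(m+1)^2$, and we show that $U_{2\ell}\le366\,n^2\,U_\ell$.

Take translates of two profiles of level $2\ell$, a connection $G$, and a realized pair of cells. The pair is realized by an open set $O$ of starting points. Choose paths $P$ and $P'$ giving the two affine functions. Split them at nodes $h$ and $h'$ into halves with at most $\ell$ arcs each.

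For starting points in $O$, each of the four halves attains the minimum in its own, correspondingly translated, profile of level $\ell$. Otherwise $P$ or $P'$ could be improved. The points at which this happens fill open sets. Hence the halves define four cells, which form a realized tuple for the connections identity, $G$, identity. This tuple determines the original pair.

There are at most $n^2$ choices of $h,h'$, and for each of them Lemma 5 allows at most $61\cdot6\,U_\ell$ tuples. This proves the recurrence. The first bound follows because $F^{2^L}_{st}$ has at most $U_{2^L}$ cells.

On a chain with $r\ge2$ bundles of sizes $m_1,\ldots,m_r$, apply Lemma 5 to the profiles of the bundles, with identity connections. There are at most $61\sum_{i<j}m_im_j\le31m^2$ realized tuples, and every cell of the composition arises from one of them. The case $r=1$ is trivial. ∎

The argument rests on the fact that two edges cross at most twice. The next section shows that no such improvement of Theorem 4 is possible for three arbitrary criteria.

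## 4. NETWORKS WITH MANY EXTREME VECTORS

All graphs in this section are acyclic and all data are rational. It is convenient to allow negative entries in $a_e$ and factors $q_e$ slightly larger than 1 in (1). The following change of variables removes them.

**Lemma 7:** *Let $|q_e-1|\le\varepsilon$ for all $e$, with $0<\varepsilon<1$ rational, and let the vectors $a_e$ be arbitrary. There are strictly positive vectors $a'_e$ and factors $q'_e$, with $(1-\varepsilon)(1+2\varepsilon)^{-n}\le q'_e<1$, such that $a'(P)-a(P)$ is the same vector for all paths $P:s\to t$.*

**Proof:** Number the nodes in topological order, with $s=0$, and let $\kappa_i:=(1+2\varepsilon)^i$. For an arc $e$ from $i$ to $j$ put

$$q'_e:=q_e\,\kappa_i/\kappa_j,\qquad a'_e:=\kappa_i\,a_e+\gamma_i-q'_e\,\gamma_j .$$

Here $\gamma_t:=0$, and the other vectors $\gamma_i$ are chosen in reverse order, large enough to make all $a'_e$ positive. The bounds on $q'_e$ are immediate. By induction $a'(P)=\kappa_i\,a(P)+\gamma_i$ for every path $P:i\to t$, and $\kappa_s=1$. ∎

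The first ingredient is an ordinary parametric shortest path problem whose optimal lines are tangent to a common parabola.

**Definition 8:** *A graph has $M$ tangents if there are arc lengths $\beta_e-2\alpha_e\sigma$ and a set $\Theta$ of $M$ nonnegative rationals such that the additive distance $\psi(\sigma)$ from $s$ to $t$ equals $\theta^2-2\theta\sigma$ in a neighbourhood of each $\theta\in\Theta$.* ∎

A bundle of $M$ arcs has $M$ tangents, with lengths $\theta^2-2\theta\sigma$ for $\theta=1,\ldots,M$. The next lemma adapts the construction by mirrored and shifted copies of Carstensen (1983) and Mulmuley and Shah (2001). We give a proof because we need the tangency.

**Lemma 9:** *For every $h\ge1$ there is a graph with at most $2^{5h}$ arcs and $2^{h^2}$ tangents.*

**Proof:** Let $w:=2^h$ and $W:=\{0,\ldots,hw-1\}$. A function of $u\in W^\ell$ is *local* if it is a sum of functions of consecutive pairs $(u_i,u_{i+1})$. Two vectors are *shifts* of each other if their difference has all entries equal.

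For $r=0,\ldots,h$ and $\ell=2^r$ we construct a form $\alpha(u)=\sum_{i<\ell}\alpha_i(u_{i+1}-u_i)$, a local function $\beta$, a set $\Theta$ of $w^r$ nonnegative rationals, and vectors $u^\theta\in\{0,\ldots,r(w-1)\}^\ell$. They will satisfy, for all $\theta\in\Theta$ and $u\in W^\ell$:

(i) if $u$ is a shift of $u^\theta$, then $\alpha(u)=\theta$ and $\beta(u)=\theta^2$;

(ii) otherwise $\theta^2-2\theta\,\alpha(u)+\beta(u)>0$.

For $r=0$ take $\alpha=\beta=0$, $\Theta=\{0\}$ and $u^0=(0)$. For the induction step define the local function

$$\mu(u):=\sum_{i<\ell}\alpha_i\,(u_{i+1}-u_i)\,u_i .$$

Adding $j$ to all entries of $u$ increases $\mu(u)$ by $j\,\alpha(u)$. Write a vector of $W^{2\ell}$ as $(u_1,\ldots,u_\ell,v_\ell,\ldots,v_1)$, let $j:=v_\ell-u_\ell$, and for a small rational $\delta>0$ put

$$\alpha':=\frac{\alpha(u)+\alpha(v)}2+\delta j,\qquad \beta':=\frac{\beta(u)+\beta(v)}2+2\delta\bigl(\mu(v)-\mu(u)\bigr)+\delta^2j^2 .$$

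These functions have the required form. The new set consists of the numbers $\theta'=\theta+\delta b$, with $\theta\in\Theta$ and $b=0,\ldots,w-1$, which are distinct for small $\delta$. The vector attached to $\theta'$ has $u=u^\theta$ and $v=u^\theta+(b,\ldots,b)$.

If $u$ and $v$ are both shifts of $u^\theta$, then $\alpha'=\theta+\delta j$ and $\beta'=(\theta+\delta j)^2$. For $j=b$ this is (i). For $j\ne b$ the expression in (ii) equals $\delta^2(b-j)^2>0$.

If $u$ or $v$ is not a shift of $u^\theta$, let $\delta\to0$. The expression in (ii) tends to the average of the old expressions for $u$ and $v$, which is positive. There are finitely many cases, so one small $\delta$ serves for all. This completes the induction.

For $r=h$ take $2^h$ layers, each a copy of $W$, with all arcs between consecutive layers. Join $s$ to the first layer and the last layer to $t$. There are at most $2^h(hw)^2\le2^{5h}$ arcs. By locality we can choose arc lengths so that the path $u$ has length $\beta(u)-2\sigma\alpha(u)$. By (i) and (ii), the shortest paths for $\sigma$ near $\theta$ are the shifts of $u^\theta$, with length $\theta^2-2\theta\sigma$. ∎

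We now bring in the factors $q_e$. Give each arc a function $z\mapsto q_ez+\pi_e(\tau)$, where $q_e>0$ and $\pi_e$ is a polynomial of degree at most 2. The three coefficients of $\pi_e$ play the role of three criteria, with weights $(1,\tau,\tau^2)$. The *value function* $H(\tau,z)$ is the minimum, over the paths $s\to t$, of the composition of the arc functions, the last arc being applied first.

**Definition 10:** *A graph has $N$ wells if, for all rational $R>0$ and $0<\varepsilon<1$, there are such arc functions with $|q_e-1|\le\varepsilon$, and a set $X$ of $N$ rationals, for which the intervals $[x-R,x+R]$, $x\in X$, are disjoint and*

$$|H(x+\sigma,z)-z-\sigma^2|\le\varepsilon\qquad\text{for }x\in X,\ |\sigma|\le R,\ |z|\le R^2.\qquad(3)$$

∎

It is enough to verify this for one $R$ and all $\varepsilon$. Indeed, replacing each $\pi_e(\tau)$ by $\omega^2\pi_e(\tau/\omega)$ turns $H$ into $\omega^2H(\tau/\omega,z/\omega^2)$. This multiplies $X$ and $R$ by $\omega$ and the error by $\omega^2$. A single arc, with function $z+\tau^2$, has one well.

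The next lemma is the key step. A first copy of a graph with wells writes the local coordinate $\sigma=\tau-x$, greatly magnified, into the running value $z$. A graph with tangents reads $\sigma$ from $z$ through its factors $q_e$, and so acts in the same way in every well. A second copy then erases the magnified term.

**Lemma 11:** *If $A$ has $N$ wells and $B$ has $M$ tangents, then the series connection of $A$, $B$ and a second copy of $A$ has $NM$ wells.*

**Proof:** Take $\psi$ and $\Theta$ for $B$. Choose a rational $\rho\in(0,1]$ such that the intervals $[\theta-\rho,\theta+\rho]$ are disjoint and

$$\sigma^2+\psi(\sigma)=(\sigma-\theta)^2\qquad\text{for }\theta\in\Theta,\ |\sigma-\theta|\le\rho.\qquad(4)$$

Let $S:=1+\max\Theta$, and let $D$ be the rectangle $|\sigma|\le S$, $|z|\le2$. Fix $\varepsilon$. We verify Definition 10 with radius $\rho$, choosing first the data of $B$ and then those of the copies of $A$.

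For a large rational $\eta$, give arc $e$ of $B$ the function

$$z\mapsto(1-2\alpha_e/\eta)\,z+2\beta_e,$$

and let $\Phi_\eta(z)$ be the value function of $B$. The function of arc $e$ sends $2\eta\sigma+u$ to

$$2\eta\sigma+u+2(\beta_e-2\alpha_e\sigma)-2\alpha_eu/\eta .$$

Composing along each of the finitely many paths and taking the minimum, we get

$$\Phi_\eta(2\eta\sigma+u)=2\eta\sigma+u+2\psi(\sigma)+O(1/\eta),$$

uniformly for bounded $\sigma$ and $u$. Put $J_\pm(\sigma,z):=z+\sigma^2\pm2\eta\sigma$. Taking $u=z+\sigma^2$, we can fix $\eta$ so large that all factors in $B$ are within $\varepsilon$ of 1 and

$$\bigl|J_-\bigl(\sigma,\Phi_\eta(J_+(\sigma,z))\bigr)-z-2\sigma^2-2\psi(\sigma)\bigr|\le\varepsilon\qquad\text{on }D.\qquad(5)$$

Let $\Lambda$ be a Lipschitz constant of $\Phi_\eta$, and choose a positive rational $\varepsilon'\le\varepsilon/(\Lambda+1)$. Choose a rational $R\ge S+\eta+1$ such that $|\Phi_\eta|\le R^2$ at all points within distance 1 of $J_+(D)$. Take $H$ and $X$ for $A$ with parameters $R$ and $\varepsilon'$, and define

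$$H_\pm(\tau,z):=H(\tau\pm\eta,z)-\eta^2 .$$

Both are value functions on $A$: shift the argument of all polynomials and subtract $\eta^2$ on the arcs leaving the origin. By (3),

$$|H_\pm(x+\sigma,z)-J_\pm(\sigma,z)|\le\varepsilon'\qquad\text{for }x\in X,\ |\sigma|\le S,\ |z|\le R^2.\qquad(6)$$

Use $H_+$ on the copy of $A$ ending in $t$ and $H_-$ on the copy starting in $s$. The series connection has value function

$$\tilde H(\tau,z)=H_-\bigl(\tau,\Phi_\eta(H_+(\tau,z))\bigr).$$

Let $\tau=x+\sigma$ with $x\in X$ and $(\sigma,z)\in D$. By the choice of $R$, (6) applies to both copies. Together with (5) it gives

$$|\tilde H(x+\sigma,z)-z-2\sigma^2-2\psi(\sigma)|\le\varepsilon+(\Lambda+1)\,\varepsilon'\le2\varepsilon .$$

Finally halve all polynomials $\pi_e$, including the constants in $B$. The value function becomes $\frac12\tilde H(\tau,2z)$. By (4) it satisfies (3) with radius $\rho$ and error $\varepsilon$ around each of the $NM$ points $x+\theta$. The intervals of radius $\rho$ around these points are disjoint, because those with the same $x$ are disjoint and lie in $[x-R,x+R]$. Since $\rho$ does not depend on $\varepsilon$, the lemma follows. ∎

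**Theorem 12:** *Let $m$ be sufficiently large, $3\le k\le\sqrt m$ and $\delta>0$. Each of the following is attained by an acyclic network with at most $m$ arcs, strictly positive rational $a_e$ and $p_e$, and accident probability less than $\delta$ on every path:*

*(a) $2^{\Omega(\log^2m)}$ extreme vectors for $(c,d)$ and for $(c,d,1-y)$;*

*(b) $2^{\Omega(k\log^3m)}$ extreme vectors for $k$ expected criteria;*

*(c) $2^{\Omega(k\log^2m)}$ extreme vectors for $k$ expected criteria, the network being a chain.*

*The implied constants are absolute.*

**Proof:** Let $h:=\lfloor(\log m)/14\rfloor$. In each case we build a fixed graph whose factors $q_e$ are as close to 1 as we wish. Lemma 7, with $\varepsilon$ small, then gives positive data and accident probabilities below $\delta$, without changing the number of extreme vectors. Each criterion can be read as an expected length, or as an expected cost with $c_e=a_e/p_e$.

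(a) Take the graph of Lemma 9 with $q_e=1$ and $a_e=(\beta_e,-2\alpha_e)$. For weights $(1,\sigma)$, with $\sigma$ slightly larger than $\theta$, the only optimal vector is $(\theta^2,-2\theta)$. This gives $2^{h^2}$ extreme vectors. In an acyclic network, adding a criterion cannot decrease their number.

(b) Start from one arc and apply Lemma 11 $h$ times, with $B$ the graph of Lemma 9. The result has $2^{h^3}$ wells and at most $2^h(2^{5h}+1)\le2^{7h}\le\sqrt m$ arcs.

Let $r:=\lfloor(k-1)/2\rfloor\ge k/4$. Take arc functions as in Definition 10 with $R=2$ and $\varepsilon\le1/(3r)$, and translate $\tau$ so that all points of $X$ are positive. Connect $r$ copies in series, using a separate parameter $\tau_i$ in copy $i$. The network has at most $m$ arcs. With terminal value $z=0$, the value of a path $P$ has the form

$$f_P(\tau)=f_0+f_1(\tau_1)+\ldots+f_r(\tau_r)=(1,\tau_1,\tau_1^2,\ldots,\tau_r,\tau_r^2)\cdot a(P),$$

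where $a_e$ is the vector of coefficients of $\pi_e$ and $a(P)$ is given by (1). If $k$ is even we add one criterion equal to zero.

Let $x\in X^r$, and apply (3) to the copies one after the other. The optimal value at $\tau=x$ is at most $1/3$. If one coordinate of $x$ is changed by $\pm1$, the optimal value is at least $2/3$. In both cases all intermediate values lie in $[-1/3,4/3]$, so (3) is applicable.

Hence a path which is optimal at $x$ satisfies

$$f_i(x_i)<f_i(x_i-1),\qquad f_i(x_i)<f_i(x_i+1)\qquad(i=1,\ldots,r).$$

So each $f_i$ is a strictly convex quadratic whose minimizer is within $1/2$ of $x_i$. The points of $X$ are more than 4 apart, and therefore $a(P)$ determines $x$. The weights at $x$ are positive, so some optimal vector at $x$ is extreme. We obtain at least $|X|^r=2^{rh^3}$ extreme vectors.

(c) Repeat the proof of (b) with $B$ a bundle of $2^h$ arcs. All graphs produced by Lemma 11 are then chains, and we obtain $2^{rh^2}$ extreme vectors. ∎

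Theorems 4, 6 and 12 give the first two rows of the table in the Introduction. The remaining lower bound, for $(c,d)$ on chains, is attained by a single bundle of $m$ arcs.

The construction also says something about the problem with one criterion. Fix a graph and its probabilities, and regard the positive costs $c_e$ as the input. Consider a deterministic algorithm working in rounds. In each round it learns the signs of at most $T$ affine functions of the costs, chosen according to the earlier outcomes. At the end it names a minimum risk path. All other computation is free.

**Theorem 13:** *For all sufficiently large $m$ there is an acyclic network with at most $m$ arcs on which every such algorithm needs $\Omega(\log^3m/\log(4T+1))$ rounds in the worst case.*

**Proof:** Take the network of Theorem 12(b) with $k=3$, and the inputs

$$c_e(\tau):=(1,\tau,\tau^2)\cdot a_e/p_e,\qquad\tau\in X.$$

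Lemma 7 does not change which paths are optimal, so by the proof of Theorem 12 no path is optimal for two of these inputs. Every test is a polynomial of degree at most 2 in $\tau$, and $T$ such polynomials have at most $4T+1$ sign patterns. An algorithm with $r$ rounds therefore has at most $(4T+1)^r$ different outputs on these inputs. Hence $(4T+1)^r\ge|X|=2^{h^3}$. ∎

With polynomially many tests per round, $\Omega(\log^2m)$ rounds are thus needed. For additive costs, the procedure in the proof of Theorem 3, followed by one round comparing the paths of the final list, uses polynomially many tests and $O(\log m)$ rounds. For the risk, the same procedure uses $O(\log m)$ rounds with $T=2^{O(\log^2m)}$, and Theorem 13 shows that this exponent is optimal for that number of rounds.

## 5. CONCLUSION

We have determined the order of the exponent in the largest number of extreme Pareto optima of minimum risk path problems. For expected cost, expected length and probability of arrival it is the same as in the additive approximation. For $k$ arbitrary expected criteria, $3\le k\le\sqrt m$, it is larger by a factor of order $\log m$, however small the accident probabilities are. By Theorem 4, attaining this order requires $\Omega(\log m)$ distinct probabilities, so it cannot occur with a common discount factor.

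These are worst case results about exact optima. The data in Section 4 are finely tuned, and we make no claim about their encoding length or about typical road networks. The constant factors in the exponents are not determined here.

## 6. REFERENCES

Barth, F., S. Funke and C. Proissl (2022), "An upper bound on the number of extreme shortest paths in arbitrary dimensions", in *Proceedings of the 30th European Symposium on Algorithms*.

Carstensen, P.J. (1983), *The complexity of some problems in parametric linear and combinatorial programming*, Ph.D. thesis, University of Michigan.

Chillara, S., K. Gajjar and N. Raja (2026), "Shortest paths with linear edge weights", preprint (cited from memory; no proof above depends on it).

Erkut, E., and V. Verter (1998), "Modeling of transport risk for hazardous materials", *Operations Research*, **46**, 625-642.

Foschini, L., J. Hershberger and S. Suri (2014), "On the complexity of time-dependent shortest paths", *Algorithmica*, **68**, 1075-1097.

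Gajjar, K., and J. Radhakrishnan (2019), "Parametric shortest paths in planar graphs", in *Proceedings of the 60th IEEE Symposium on Foundations of Computer Science*.

Gajjar, K., G. Varma, P. Chatterjee and J. Radhakrishnan (2021), "Generalized parametric path problems", in *Proceedings of the 37th Conference on Uncertainty in Artificial Intelligence*.

Gusfield, D. (1980), *Sensitivity analysis for combinatorial optimization*, Ph.D. thesis, University of California, Berkeley.

Lueker, G.S., N. Megiddo and V. Ramachandran (1990), "Linear programming with two variables per inequality in poly-log time", *SIAM Journal on Computing*, **19**, 1000-1010.

Mulmuley, K. (1999), "Lower bounds in a parallel model without bit operations", *SIAM Journal on Computing*, **28**, 1460-1509.

Mulmuley, K., and P. Shah (2001), "A lower bound for the shortest path problem", *Journal of Computer and System Sciences*, **63**, 253-267.

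Serafini, P. (2006), "Dynamic programming and minimum risk paths", *European Journal of Operational Research*, **175**, 224-237.
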